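# A Short Proof of Sequential Learning for Discrete Gradient Dynamics in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-parameterized model leaves the choice among many good fits to the algorithm that trains it. Gidel, Bach and Lacoste-Julien (2019) described this choice for a two-layer linear network: from a vanishing initialization, gradient descent learns the components of the regression one at a time. Their main theorem encloses each component between two logistic curves. We prove it from one exact identity, which says that the reciprocal of a component performs gradient descent on a quadratic, with an explicit variable step-size. The resulting rates are optimal. They strengthen the published lower bound and correct the published upper bound, which is false as printed. They also give the exact transition times, with no eigen-gap condition on the step-size.

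## 1 Introduction

When many parameters fit the training data, the path taken by the optimizer decides which predictors are found, and in what order. Two-layer linear networks are among the few non-convex models in which this path can be followed from beginning to end.

We work in the setting of Gidel, Bach and Lacoste-Julien (2019), abbreviated GBL. Their main result, Theorem 3, bounds the *discrete* gradient dynamics at all times for a fixed step-size. Their Corollary 3 deduces sequential learning. The analysis comes down to the scalar recursion $w_+=g^2w$, where $g=1+\eta(\sigma-\lambda w)$. We observe that this recursion can be written exactly as

$$\frac1{w_+}=\frac1w-\eta\Big(\frac1g+\frac1{g^2}\Big)\Big(\frac\sigma w-\lambda\Big).$$

The theorem follows by substituting the extreme values of $g$. This paper makes three contributions.

- We prove the discrete theorem in a few lines, with optimal rates (Thm. 3), and deduce sequential learning for every step-size $\eta<1/(2\sigma_1)$ (Corollary 1).
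- We also recover the two continuous-time theorems of GBL, including the non-commuting case, from a single differential inequality (Thms. 1 and 2). The discrete proof does not use them.
- We compare our statements with the printed ones (§4). Wherever we do not obtain a printed claim or a stronger one, we show that the claim is false.

### 1.1 Related Work

The reduction to scalar dynamics under an aligned initialization is due to Saxe et al. (2014), as is the logistic solution in continuous time. Linearizing the logistic equation by taking reciprocals is classical. Min and Vidal (2025) give finite-initialization results for the flow in symmetric matrix factorization. Neither analysis provides bounds on the discrete iterates.

Vaškevičius et al. (2019) study the same scalar recursion for sparse recovery. They split the trajectory into a growth phase and a convergence phase, and count the iterations in each. Chou et al. (2020) give iteration counts at every depth. Jiang et al. (2022) treat the harder case of a random initialization in matrix factorization, and a logarithm of the form $\ln(1+c\eta\sigma)$ already appears in their stopping time. Our argument needs no division into phases.

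The closest work is GBL itself, from which we take the setting, the time rescaling, and the idea of tracking $1/w-\lambda/\sigma$ in discrete time. Their scalar analysis has four parts:

1. An invariance lemma, proved by studying an auxiliary cubic.
2. A first-order estimate of $1/(1+x)$, for the upper bound.
3. A second-order estimate, for the lower bound.
4. A separate computation for $\sigma=0$.

With $h=\eta\sigma$, this gives the factors $1-2h-h^2$ and $1-2h+4h^2$, which reappear in the gradient descent theorem of Gissin et al. (2020). Our contribution is to factor the recursion exactly, so that one identity replaces all four parts.

## 2 A Two-Layer Linear Model

Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times p}$, and set $\Sigma_x=X^\top X/n$ and $\Sigma_{xy}=X^\top Y/n$. The parameter is $\theta=(W_1,W_2)\in\mathbb R^{d\times r}\times\mathbb R^{r\times p}$, with $r\ge m:=\min(d,p)$. Norms are Frobenius norms unless marked otherwise. The loss $f(\theta)=\frac1{2n}\|Y-XW_1W_2\|^2$ has gradient

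$$\nabla f(\theta)=(GW_2^\top,\;W_1^\top G),\qquad G=\Sigma_xW_1W_2-\Sigma_{xy}.\tag{1}$$

**Assumption 1** (GBL). For orthogonal matrices $U,V$ with columns $u_i,v_i$,

$$\Sigma_x=U(D_x+B)U^\top,\qquad \Sigma_{xy}=UD_{xy}V^\top,\qquad \|B\|_{\rm op}\le\epsilon .$$

Here $D_{xy}$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_m\ge0$, of which $r_{xy}$ are positive. The matrix $D_x$ is diagonal with entries $\lambda_i\ge0$, and $\lambda_i>0$ for $i\le r_{xy}$.

The conditions on $\lambda_i$ are automatic when $B$ has zero diagonal, in particular when $\epsilon=0$. Indeed, then $\lambda_i=\|Xu_i\|^2/n$ and $\sigma_i=\langle Xu_i,Yv_i\rangle/n$.

Fix an orthogonal matrix $Q\in\mathbb R^{r\times r}$. For $a\in\mathbb R^m$, define

$$\theta[a]:=\big(U\operatorname{diag}(a)\,Q,\;\;Q^\top\operatorname{diag}(a)\,V^\top\big),$$

where diagonal matrices are padded with zeros to the required shape. The map $a\mapsto\theta[a]$ is linear. The corresponding predictor is $W_1W_2=\sum_iw_iu_iv_i^\top$, with $w_i:=a_i^2$.

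If $B=0$, then at $\theta[a]$ we have $G=U\operatorname{diag}(\lambda_iw_i-\sigma_i)V^\top$, and (1) gives

$$-\nabla f(\theta[a])=\theta[b],\qquad b_i=(\sigma_i-\lambda_iw_i)\,a_i.\tag{2}$$

Throughout, we initialize at $\theta[a]$ with $a_i=e^{-\delta_i}$.

## 3 Gradient Dynamics in Reciprocal Coordinates

We consider the flow $\dot\theta=-\nabla f(\theta)$ and the iteration $\theta^{(t+1)}=\theta^{(t)}-\eta\nabla f(\theta^{(t)})$, with $\eta>0$. Our theorems are numbered like their counterparts in GBL.

### 3.1 Continuous dynamics

**An explicit solution.** When $B=0$, equation (2) gives $\dot w_i=2w_i(\sigma_i-\lambda_iw_i)$, that is,

$$\frac{d}{dt}\frac1{w_i}=-2\Big(\frac{\sigma_i}{w_i}-\lambda_i\Big).\tag{3}$$

This equation is linear in $1/w_i$. Its solution is

$$w_i(t)=\frac{\sigma_i}{\lambda_i+(\sigma_ie^{2\delta_i}-\lambda_i)e^{-2\sigma_it}}\ \ \text{ if }\sigma_i>0,\qquad w_i(t)=\frac1{e^{2\delta_i}+2\lambda_it}\ \ \text{ if }\sigma_i=0.\tag{4}$$

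Let $\theta^0(t):=\theta[\sqrt{w(t)}]$. The following result, proved in §A.1, covers $B\neq0$.

**Theorem 1.** *Under Assumption 1, the flow exists for all $t\ge0$ and satisfies*

$$\|\theta(t)-\theta^0(t)\|\le\epsilon\sqrt{e^{ct}-1}\le\epsilon\, e^{c^2t^2/2}.$$

*The constant $c$ depends only on $D_x$, $D_{xy}$, and upper bounds on $\epsilon$ and the $w_i(0)$.*

The last expression has the form stated by GBL. The middle one has an exponent that is only linear in $t$.

**Components are learned in turn.** Rescaling time by $\delta$ turns (4) into a step function. The proof is in §A.2.

**Theorem 2.** *Fix $D_x$, $D_{xy}$ and $s\ge0$. Let $\delta_i=\delta\to\infty$, with $\epsilon=0$ or $\ln(1/\epsilon)/\delta\to\infty$. Then*

$$w_i(\delta s)\to\ell_i:=\begin{cases}0&\text{if }\sigma_is<1,\\ \sigma_i/(\lambda_i+\sigma_i)&\text{if }\sigma_is=1,\\ \sigma_i/\lambda_i&\text{if }\sigma_is>1,\end{cases}$$

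*and $U^\top W_1(\delta s)W_2(\delta s)V\to\operatorname{diag}(\ell)$.*

This includes the choice $\epsilon=e^{-\delta^2\ln\delta}$ made by GBL.

### 3.2 Discrete dynamics

**The main theorem.** Equation (3) has an exact discrete counterpart, which gives the following bounds.

**Theorem 3.** *Let Assumption 1 hold with $\epsilon=0$. Then the iterates have the form $\theta^{(t)}=\theta[a^{(t)}]$. Set $w_i^{(t)}=(a_i^{(t)})^2$ and $h_i=\eta\sigma_i$. In both cases below, $a_i^{(t)}=\sqrt{w_i^{(t)}}$ and the bounds hold for all $t\ge0$.*

*(i) If $0<2h_i<1$ and $w_i^{(0)}\le\sigma_i/\lambda_i$, then*

$$\frac{\sigma_iw_i^{(0)}}{(\sigma_i-\lambda_iw_i^{(0)})(1+h_i)^{-2t}+\lambda_iw_i^{(0)}}\le w_i^{(t)}\le\frac{\sigma_iw_i^{(0)}}{(\sigma_i-\lambda_iw_i^{(0)})(1-2h_i)^{t}+\lambda_iw_i^{(0)}}.\tag{5}$$

*Moreover, $w_i^{(t)}\le w_i^{(t+1)}\le(1+h_i)^2w_i^{(t)}$.*

*(ii) If $\sigma_i=0$ and $\eta\lambda_iw_i^{(0)}\le1$, then*

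$$w_i^{(t)}\le\frac{w_i^{(0)}}{1+2\eta\lambda_iw_i^{(0)}t}.$$

*Proof.* By (2), a gradient step preserves the form $\theta[a]$ and acts on each coordinate separately. Drop the index $i$, and write a subscript $+$ for the next iterate. Then

$$a_+=ga,\qquad w_+=g^2w,\qquad g:=1+\eta(\sigma-\lambda w).$$

Since $1-g^{-2}=(g-1)(g^{-1}+g^{-2})$, whenever $w,g>0$ we have

$$\boxed{\ \frac1{w_+}=\frac1w-\gamma\Big(\frac\sigma w-\lambda\Big),\qquad\gamma:=\eta\Big(\frac1g+\frac1{g^2}\Big).\ }\tag{6}$$

(i) Put $z=\sigma/w-\lambda$, so that (6) reads $z_+=(1-\sigma\gamma)z$. If $w>0$ and $z\ge0$, then $1\le g\le1+h$. As $\gamma$ decreases with $g$,

$$0<1-2h\le1-\sigma\gamma\le1-\frac h{1+h}-\frac h{(1+h)^2}=\frac1{(1+h)^2}.$$

In particular $w_+>0$ and $z_+\ge0$. By induction, $1\le g\le 1+h$ at every step, and

$$(1-2h)^tz^{(0)}\le z^{(t)}\le(1+h)^{-2t}z^{(0)}.\tag{7}$$

Substituting into $w=\sigma/(\lambda+z)$ gives (5). The range of $g$ gives the other claims.

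(ii) Here $0\le g\le1$, so $a$ stays nonnegative, $w$ does not increase, and the hypothesis persists. If $w^{(t)}=0$, there is nothing to prove. Otherwise every earlier step has $0<g\le1$, hence $\gamma\ge2\eta$. Then (6) gives $1/w^{(t)}\ge1/w^{(0)}+2\eta\lambda t$. ∎

**Both rates are optimal.** Suppose $z^{(0)}>0$. By (7), $z^{(t)}\to0$, so $g\to1$ and $z^{(t+1)}/z^{(t)}\to1-2h$. Thus no larger number can replace $1-2h$ in (7). As $w^{(0)}\to0$, we have $z^{(1)}/z^{(0)}\to(1+h)^{-2}$. Thus no smaller number can replace $(1+h)^{-2}$ for all initializations.

**Transition times.** Define

$$\tau_i:=\frac1{\ln(1+\eta\sigma_i)}\ \ (i\le r_{xy}),\qquad\tau_i:=\infty\ \ (i>r_{xy}),\qquad W^{[k]}:=\sum_{i\le k}\frac{\sigma_i}{\lambda_i}u_iv_i^\top .$$

**Corollary 1.** *Let $\epsilon=0$, $2\eta\sigma_1<1$ and $\delta_i=\delta$. Fix $s\ge0$ and put $t=\lfloor\delta s\rfloor$. As $\delta\to\infty$,*

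$$w_i^{(t)}\to\begin{cases}0&\text{if }s<\tau_i,\\ \sigma_i/\lambda_i&\text{if }s>\tau_i.\end{cases}$$

*In particular, $W_1^{(t)}W_2^{(t)}\to W^{[k]}$ whenever $\tau_k<s<\tau_{k+1}$.*

We prove this in §A.3, where we also deduce Corollary 3 of GBL. Distinct singular values have distinct transition times, however small their gap. GBL need an eigen-gap condition because they observe the iterates at the times $\delta/(\eta\sigma_j)$ predicted by the flow, and the discrete transitions occur later.

The last result, proved in §A.4, identifies the plateaus of both dynamics.

**Proposition 1.** *Let $\epsilon=0$ and $1\le k\le r_{xy}$. The matrix $W^{[k]}$ minimizes $\|Y-XW\|^2$ subject to $\operatorname{rank}W\le k$ if and only if*

$$\sigma_i^2/\lambda_i\ge\sigma_j^2/\lambda_j\qquad\text{for all }i\le k<j\le r_{xy}.\tag{8}$$

*If these inequalities are strict, it is the unique minimizer of least norm.*

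For whitened inputs ($\lambda_i=1$) and for autoencoders ($\lambda_i=\sigma_i$), condition (8) holds strictly on every plateau. Gradient descent then visits the reduced-rank regression solutions in order of increasing rank.

## 4 Comparison and Examples

### 4.1 The printed bounds

Theorem 3 of GBL has the form (5), with $e^{(-2h+4h^2)t}$ in the lower bound and $e^{(-2h-h^2)t}$ in the upper bound.

**Conventions taken from their proof.** On three points their proof differs from their main text, and we follow the proof.

- The numerators contain the factor $\sigma$. Without it, the bounds fail at $t=0$ unless $\sigma=1$.
- The initial value is bounded by $\sigma/\lambda$ rather than by $1$. Above $\sigma/\lambda$, their lower bound exceeds their upper bound for $t\ge1$.
- The decay bound concerns $\sigma=0$ and assumes $\eta\lambda w^{(0)}\le1$. Some such condition is needed, since $w^{(t)}$ is constant when $\eta\lambda w^{(0)}=2$.

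**The lower bound and the decay bound.** Both follow from Thm. 3. For the first, $\ln(1+h)\ge h-h^2/2$ gives

$$(1+h)^{-2}\le e^{-2h+h^2}\le e^{-2h+4h^2}.$$

The second is (ii) with $2\eta$ weakened to $\eta$.

**The upper bound.** The printed bound asserts that $z^{(t)}\ge e^{(-2h-h^2)t}z^{(0)}$. However,

$$z^{(t+1)}/z^{(t)}\to1-2h<e^{-2h-h^2}.$$

So it fails for large $t$, for every $0<h<1/2$ and every $0<w^{(0)}<\sigma/\lambda$. It can even fail after one step. For $\sigma=\lambda=1$, $\eta=1/4$ and $w^{(0)}=4/5$, the values at $t=1$ are:

| Printed lower | Lower in (5) | Exact $w^{(1)}$ | Upper in (5) | Printed upper |
|---|---|---|---|---|
| $\approx0.837$ | $25/29\approx0.862$ | $0.882$ | $8/9\approx0.889$ | $\approx0.875$ |

The argument of GBL correctly reaches $z_+\ge(1-2h-h^2)z$, and then applies $1-x\le e^{-x}$ in the wrong direction. Our factor $1-2h$ improves their valid inequality and is best possible.

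For $h\le1/4$ we also have $1-2h\ge e^{-2h-4h^2}$. In that range, both exponential bounds hold once the coefficients $4$ and $1$ of $h^2$ are exchanged.

### 4.2 Two necessary hypotheses

**The matrix $Q$.** GBL allow any invertible $Q$, with $Q^{-1}$ in the second factor. For $d=p=r=1$ and $Q=2$, their formulas assert that $W_1=4W_2$ at all times. But the gradient at $(2a,a/2)$ is $G\cdot(a/2,2a)$, which leaves this line whenever $G\ne0$. The decoupled form therefore fails for both dynamics, which is why we take $Q$ orthogonal.

**The ordering condition.** Corollary 2 of GBL identifies $W^{[k]}$ with the reduced-rank solution without assuming (8). Take $(\sigma_1,\sigma_2)=(2,1)$ and $(\lambda_1,\lambda_2)=(8,1)$. Both dynamics learn the first component first. The best rank-one predictor uses the second, because $\sigma_1^2/\lambda_1=1/2<1=\sigma_2^2/\lambda_2$.

## 5 Discussion

In reciprocal coordinates, gradient descent follows the same linear vector field as the flow. All of its non-linearity lies in the step-size $\gamma$ of (6), which is monotone in the iterate. Invariance and both logistic bounds therefore come from evaluating one function at two endpoints.

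Like the theorem of GBL, our discrete result assumes two layers, an aligned initialization and $\epsilon=0$. Without alignment the components interact, and further arguments, such as those of Jiang et al. (2022), are required.

## A Proofs of the Remaining Results

### A.1 Proof of Thm. 1

We use a one-sided Lipschitz estimate. This is a classical tool for differential equations; Elkabetz and Cohen (2021) use curvature lower bounds in a related way for neural networks. Here the constant involves only the explicit curve $\theta^0$, so no prior bound on $\theta$ is needed.

Write $\theta^0=(A_1,A_2)$. By (4), $w_i(t)\le\max(w_i(0),\sigma_i/\lambda_i)$ if $\sigma_i>0$, and $w_i(t)\le w_i(0)$ otherwise. Hence $\|\theta^0(t)\|\le R$ for a constant $R$. Set $\Delta=(\Delta_1,\Delta_2)=\theta-\theta^0$ and

$$L=\Delta_1A_2+A_1\Delta_2,\qquad E=W_1W_2-A_1A_2=L+\Delta_1\Delta_2,\qquad G^0=\Sigma_xA_1A_2-\Sigma_{xy}.$$

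By (1),

$$\begin{aligned}\langle\nabla f(\theta)-\nabla f(\theta^0),\Delta\rangle&=\langle G^0+\Sigma_xE,\;L+2\Delta_1\Delta_2\rangle-\langle G^0,L\rangle\\&=\langle\Sigma_xE,\,2E-L\rangle+2\langle G^0,\Delta_1\Delta_2\rangle\\&\ge-\tfrac18\langle\Sigma_xL,L\rangle-\|G^0\|\,\|\Delta\|^2\\&\ge-K\|\Delta\|^2,\end{aligned}$$

where $K=\|\Sigma_x\|_{\rm op}R^2+\|\Sigma_{xy}\|$. The first inequality discards the square $2\|\Sigma_x^{1/2}(E-L/4)\|^2$. The second uses $\|L\|\le R\|\Delta\|$ and $\|A_1A_2\|\le R^2/2$.

The curve $\theta^0$ solves the flow equation with $B$ deleted. Therefore

$$\dot\theta^0+\nabla f(\theta^0)=(HA_2^\top,A_1^\top H),\qquad H=UBU^\top A_1A_2,$$

and this pair has norm at most $\epsilon R^3$. It follows that

$$\frac d{dt}\|\Delta\|^2\le2K\|\Delta\|^2+2\epsilon R^3\|\Delta\|\le c\,(\|\Delta\|^2+\epsilon^2),\qquad c:=2K+R^3.$$

Thus $e^{-ct}(\|\Delta\|^2+\epsilon^2)$ does not increase. Since $\Delta(0)=0$, we get $\|\Delta(t)\|^2\le\epsilon^2(e^{ct}-1)$. This also rules out blow-up in finite time.

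Finally, $e^x-1\le e^{x^2}$ for all $x\ge0$. This is clear for $x\ge1$, and for $x\le1$ we have $e^x-1\le x+x^2\le1+x^2\le e^{x^2}$. ∎

### A.2 Proof of Thm. 2

For $\sigma_i>0$, equation (4) gives

$$\frac{\sigma_i}{w_i(\delta s)}=\lambda_i+(\sigma_i-\lambda_ie^{-2\delta})\,e^{2\delta(1-\sigma_is)},$$

and the three limits follow. For $\sigma_i=0$, we have $w_i\le e^{-2\delta}\to0$.

The constant $c$ of Thm. 1 is uniform over $\delta\ge0$ and $\epsilon\le1$. Hence $\|\theta(\delta s)-\theta^0(\delta s)\|\le\epsilon e^{c\delta s/2}\to0$. Since $\theta^0$ is uniformly bounded, the difference between the two matrix products also tends to $0$. ∎

### A.3 Proof of Corollary 1

For large $\delta$, Thm. 3 applies to every coordinate. If $\sigma_i=0$, then $w_i^{(t)}\le e^{-2\delta}$ uniformly in $t$. Otherwise, put $x=e^{-2\delta}(1+h_i)^{2t}=e^{2(t/\tau_i-\delta)}$. Thm. 3(i) gives

$$\frac{\sigma_i}{\lambda_i+\sigma_i/x}\le w_i^{(t)}\le\min\Big(x,\frac{\sigma_i}{\lambda_i}\Big).$$

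At $t=\lfloor\delta s\rfloor$, we have $x\to0$ if $s<\tau_i$, and $x\to\infty$ if $s>\tau_i$. ∎

**Recovering Corollary 3 of GBL.** That statement takes $s=T_j$, where $T_0=0$, $T_j=1/(\eta\sigma_j)$ for $1\le j\le r_{xy}$, and $T_j=\infty$ otherwise. It asserts the limit $0$ if $i>r_{xy}$ or $j<i$, and the limit $\sigma_i/\lambda_i$ if $i\le r_{xy}$ and $j>i$. Its hypotheses include $2\eta\sigma_1<1$ and $\eta<2(\sigma_i-\sigma_{i+1})/\sigma_i^2$ for $i<r_{xy}$.

The case $i>r_{xy}$ is the uniform bound above. For $i\le r_{xy}$ there are three cases.

- If $j\le i$, then $T_j\le T_i<\tau_i$, because $\ln(1+h_i)<h_i$. The limit is $0$.
- If $i<j\le r_{xy}$, the gap condition gives $\ln(1+h_i)\ge h_i-h_i^2/2>h_{i+1}\ge h_j$. So $T_j>\tau_i$, and the limit is $\sigma_i/\lambda_i$.
- If $j>r_{xy}$, the claim concerns $\lim_{t\to\infty}w_i^{(t)}$, which equals $\sigma_i/\lambda_i$ by (5).

This proves their corollary without using its second eigen-gap condition, and also settles the case $j=i$. ∎
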